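# Bounded Random Feature Maps for Dot Product Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Maclaurin features are unbiased, and on the $\ell_1$ ball they are bounded independently of the dimension. We ask which dot product kernels $f(\langle\mathbf x,\mathbf y\rangle)$ have features of any kind with both properties on the Euclidean ball. The dividing line is the exponential kernel. For kernels with regular Maclaurin coefficients, such features exist iff each of the even and odd parts of $f$ is constant or grows at least exponentially. The same criterion holds on the sphere and on every $\ell_p$ ball with $1<p\le2$. Our lower bound is exact for the exponential kernel, and shows that the amplitude $\sqrt2$ of random Fourier features is optimal. Below the threshold, when the $n$-th coefficient decays like $(n!)^{-\alpha}$, the best bound in dimension $d$ is $d^{\theta+o(1)}$, where $\theta=\frac{\alpha-1}{\alpha+1}$ for $1<\alpha\le2$ and $\theta=\frac{2\alpha-3}{2\alpha-1}$ for $\alpha\ge2$.

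## 1 Introduction

A random feature for a kernel $K$ is a random function $Z$ with $\mathbb E[Z(\mathbf x)Z(\mathbf y)]=K(\mathbf x,\mathbf y)$. Every positive definite kernel has one, namely a Gaussian process. Much of the theory of learning with random features, however, also asks that $Z$ be *bounded* (Rahimi and Recht, 2008, Rudi and Rosasco, 2017, Daniely et al., 2017), and the bound enters the number of features that this theory requires. For translation invariant kernels the assumption costs nothing, since the features of Rahimi and Recht (2007) are cosines.

Dot product kernels are more delicate. By a theorem of Schoenberg (1942), those that are positive definite in all dimensions have the form $f(\langle\mathbf x,\mathbf y\rangle)$ with $f(t)=\sum a_nt^n$ and $a_n\ge0$. Kar and Karnick (2012) turn this expansion into features by multiplying a random number of Rademacher projections. Their Lemma 8 bounds these features by a constant that does not depend on the dimension, provided that the data lie in an $\ell_1$ ball. On the Euclidean unit ball of $\mathbb R^d$, the square of a product of $k$ projections can be as large as $d^k$.

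Sometimes this is the fault of the construction: the exponential kernel is a rescaled Gaussian kernel and inherits its cosine features. Sometimes it is the fault of the kernel: every feature for the linear kernel grows with $d$. This leaves the question of which kernels are of which kind, and how large the features of the second kind have to be.

## 2 Related Work

The closest work is that of Daniely et al. (2017), who study the supremum norm of a feature scheme. They show that its optimal value for the linear kernel on $S^{d-1}$ is $\sqrt{d/2}$ when complex features are allowed, by observing that such features must be linear. Lemma 3 below extends that observation. Other successors of Random Maclaurin features improve their variance, running time or spectral guarantees (Pham and Pagh, 2013, Ahle et al., 2020, Wacker et al., 2022). Pennington et al. (2015) obtain cosine features for polynomial kernels on the sphere by accepting a bias.

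Applying a bounded activation to a Gaussian projection gives a bounded feature, and the Maclaurin coefficients of its kernel are the Hermite weights of the activation (Daniely et al., 2016). We need to solve the inverse problem, in which the coefficients are prescribed. Dinur et al. (2007) and O'Donnell and Zhao (2016) give an obstruction: a bounded function of constant variance has Hermite weight at least $e^{-O(n^2)}$ above degree $n$. This is tight if the function may depend on $n$. For a fixed kernel, the threshold turns out to lie at $1/n!$.

In spatial statistics, the same question asks which covariances belong to bounded random fields. Emery and Lantuéjoul (2026) characterize these on an arbitrary set by a family of dual inequalities, one for each matrix and each finite configuration of points. We seek a criterion that can be read off from $f$.

If different maps may be applied to $\mathbf x$ and to $\mathbf y$, Grothendieck's inequality removes the obstruction altogether. With a single map it remains (Kashin and Szarek, 2003, Alon et al., 2006). From the rounding schemes of Krivine (1979) and Naor and Regev (2014) we take the idea of correcting a power series exactly by combining imperfect schemes. Their corrections may have either sign, whereas ours must be non-negative.

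### 2.1 Our Contribution

Throughout, $f(t)=\sum_{n\ge0}a_nt^n$ with $a_n\ge0$ and $f(1)<\infty$. A *feature for $f$ on $\Omega$* is a jointly measurable random function $Z:\Omega\to\mathbb R$ with $\mathbb E[Z(\mathbf x)Z(\mathbf y)]=f(\langle\mathbf x,\mathbf y\rangle)$ for all $\mathbf x,\mathbf y\in\Omega$. Define
$$C(f,\Omega)=\inf\{C:\ f\text{ has a feature on }\Omega\text{ with }Z^2\le C\}.$$
Write $\mathcal B_p^d$ for the unit $\ell_p$ ball, $C_d(f)=C(f,\mathcal B_2^d)$ and $C_\infty(f)=\sup_dC_d(f)$. We prove three results.

1. A criterion for $C_\infty(f)<\infty$ that is necessary and sufficient for regular coefficient sequences (Theorem 1).
2. A lower bound on $C_\infty(f)$ for arbitrary $f$, which the exponential kernel attains (Theorem 5).
3. The exact exponent of $C_d(f)$ when $a_n=(n!)^{-\alpha+o(1)}$ with $\alpha>1$ (Theorem 17).

The lower bounds hold for all features, however they are generated. Complex features change $C(f,\Omega)$ by a factor of at most $2$, so the criterion and the exponent apply to them too. Our constructions are not designed for speed. Exact unbiasedness is essential to the question, since clipping a Gaussian process gives bias $\epsilon$ with $Z^2=O(\log(1/\epsilon))$.

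Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the supremum of a function over its domain, and $\mathbf G$ is a standard Gaussian vector. We write $(\nu)_j=\nu(\nu+1)\cdots(\nu+j-1)$. Unless stated otherwise, $c$ is a positive absolute constant that may change from line to line.

## 3 A Characterization of Dot Product Kernels with Bounded Features

The kernel only evaluates $f$ on $[-1,1]$, but the answer depends on the growth of $f$ at infinity. Put
$$\tau(f)=\liminf_{r\to+\infty}\frac{\log f(r)}{r},$$
with $\tau(f)=\infty$ if $f$ is not entire.

We call $f$ *regular* if $\sum n^9a_n<\infty$ and each of the sequences $(a_{2n})$ and $(a_{2n+1})$ is either eventually zero, or eventually positive with a monotone ratio of consecutive terms. The summability is automatic if the radius of convergence exceeds $1$, as the bound of Kar and Karnick requires.

**Theorem 1.** *Let $f$ be regular and $1<p\le2$. The following are equivalent.*

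1. *$\sup_dC(f,\mathcal B_p^d)<\infty$.*
2. *$\sup_dC(f,S^{d-1})<\infty$.*
3. *Each of the even and odd parts of $f$ is constant or has $\tau>0$.*
4. *Each of the even and odd parts of $f$ is constant or has $\liminf n\,a_n^{1/n}>0$, with $n$ running over the integers of that parity.*

The case $p=1$ is a true exception. If the degree of a Random Maclaurin feature is drawn with probabilities $a_n/f(1)$, then $Z^2\le f(1)$ on $\mathcal B_1^d$. Hence $C(f,\mathcal B_1^d)=f(1)$ for every $f$.

We begin with some elementary rules. The first is the optimal form of the "external measure" of Kar and Karnick.

**Lemma 2.** *Let $\Omega$ be $S^{d-1}$ or $\mathcal B_p^d$ with $p\le2$.*

1. *If $Z$ is a feature for $f$ with continuous paths, then $C(f,\Omega)\le\mathbb E\|Z\|_\infty^2$.*
2. *$C(\sum_k\beta_kf_k,\Omega)\le\sum_k\beta_kC(f_k,\Omega)$ for $\beta_k\ge0$.*
3. *Passing to the even or the odd part of $f$ does not increase $C(f,\Omega)$.*
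4. *$\sup_dC(f,S^{d-1})=C_\infty(f)$.*

*Proof.* (1) Reweight the law of $Z$ by $\|Z\|_\infty^2/\mathbb E\|Z\|_\infty^2$, and multiply $Z$ by the inverse square root of this weight.

(2) Suppose $Z_k^2\le C_k$ and let $C=\sum\beta_kC_k$. Output $\sqrt{C/C_k}\,Z_k$ with probability $\beta_kC_k/C$.

(3) Use $(Z(\mathbf x)\pm Z(-\mathbf x))/2$.

(4) Suppose every sphere has a feature bounded by $M$. Take such a feature $Z$ on $S^{d+J-1}$, and for $\mathbf x\in\mathcal B_2^d$ form
$$\frac1J\sum_{i=1}^JZ\big(\mathbf x,\sqrt{1-\|\mathbf x\|^2}\,\mathbf e_i\big).$$
This is bounded by $M$ and has kernel $f(\langle\mathbf x,\mathbf y\rangle)+O(f(1)/J)$. As $J\to\infty$, the laws have a limit point on the compact space $[-M,M]^{\mathcal B_2^d}$. The limit has the required kernel. It is continuous in mean square, so it has a measurable modification. The reverse inequality follows by restriction. □

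The two substantial steps toward Theorem 1 are Theorems 5 and 13 below. We first show how they fit together.

*Proof of Theorem 1.* By Theorem 13, statement 4 gives $C_\infty(f)<\infty$. This is equivalent to statement 2 by Lemma 2.4, and it implies statement 1 by restriction. Statement 1 implies statement 3 by Lemma 2.3 and Theorem 5.

Now let $F$ be a non-constant even or odd part with $\tau(F)>0$, and let all indices have its parity. Since $F$ is not a polynomial, the ratios $a_{n+2}/a_n$ are defined and monotone from some $n_0$ on. If their limit is positive, statement 4 holds.

Otherwise they decrease to $0$. Then $r_N=(a_N/a_{N+2})^{1/2}\to\infty$, and $a_nr_N^n\le a_Nr_N^N$ for all $n,N\ge n_0$. With $\epsilon_N=Na_N^{1/N}$ we have $a_Nr_N^N=(\epsilon_Nr_N/N)^N\le e^{\epsilon_Nr_N}$. Therefore
$$F(r_N/2)\le2e^{\epsilon_Nr_N}+O(r_N^{n_0}),$$
and so $0<\tau(F)\le2\liminf\epsilon_N$. □

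### 3.1 A Lower Bound for Arbitrary Features

Any feature is forced to have a Maclaurin expansion of its own.

**Lemma 3.** *Let $Z$ be a feature for $f$ on $\mathcal B_p^d$, $p\le2$, with $|Z|\le M$. There are random homogeneous polynomials $Z_n$ of degree $n$ such that $Z(\mathbf x)=\sum_nZ_n(\mathbf x)$ in $L^2$ for each $\mathbf x$, and*
$$\mathbb E[Z_n(\mathbf x)Z_l(\mathbf y)]=\delta_{nl}\,a_n\langle\mathbf x,\mathbf y\rangle^n,\qquad\mathbb E\sup_{\mathbf z\in\mathbb C^d,\ \|\mathbf z\|\le1}|Z_n(\mathbf z)|^2\le a_n\binom{d+n-1}{n}.$$
*Almost surely, the series converges locally uniformly on the open Euclidean ball (on $\mathbb C^d$ if $f$ is entire), and its sum is bounded by $M$ in the interior of $\mathcal B_p^d$.*

*Proof.* For multi-indices $\lambda$ with $a_{|\lambda|}>0$, let $\Phi_\lambda(\mathbf x)=(a_{|\lambda|}|\lambda|!/\lambda!)^{1/2}\mathbf x^\lambda$. Then $\langle\Phi(\mathbf x),\Phi(\mathbf y)\rangle=f(\langle\mathbf x,\mathbf y\rangle)$. The vectors $\Phi(\mathbf x)$ span a dense subspace of $\ell_2$, because a power series that vanishes on an open set is zero. So $\Phi(\mathbf x)\mapsto Z(\mathbf x)$ extends to an isometry into $L^2$.

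Let $\xi_\lambda$ be the images of the basis vectors and set $Z_n=\sum_{|\lambda|=n}\xi_\lambda\Phi_\lambda$. By Cauchy–Schwarz, $|Z_n(\mathbf z)|^2\le a_n\|\mathbf z\|^{2n}\sum_{|\lambda|=n}\xi_\lambda^2$. This gives the moment bound and the convergence. The sum is almost surely bounded by $M$ on a countable dense set, and it is continuous. □

We next recall a classical result. An entire function $h$ has *type at most $b$* if $\limsup_{R\to\infty}R^{-1}\log\max_{|z|=R}|h(z)|\le b$. The first conclusion below is the Phragmén–Lindelöf principle in the form given by Heins (1946). The second is the refinement of Bernstein's inequality by Duffin and Schaeffer (1937); see also Boas (1954, Chapters 6 and 11).

**Fact 4.** *Let $h$ be entire and real on $\mathbb R$, with $|h|\le M$ on $\mathbb R$. Suppose $\liminf_{R\to\infty}R^{-1}\log\max_{|z|=R}|h(z)|\le b$. Then $|h(z)|\le Me^{b|\operatorname{Im}z|}$ on $\mathbb C$, and $(h')^2+b^2h^2\le b^2M^2$ on $\mathbb R$.*

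We shall look at a feature along its gradient, at scale $d^{-1/2}$. At this scale the ball $\mathcal B_p^d$ contains a segment of length about $d^{1-1/p}$. When $p>1$, the segment becomes a whole line in the limit.

**Theorem 5.** *Let $f$ be non-constant with $\tau(f)<\infty$, and let $1<p\le2$. Then*
$$\sup_dC(f,\mathcal B_p^d)\ \ge\ f(1)+\frac{f'(1)}{\tau(f)}.$$
*In particular, the left side is infinite if $\tau(f)=0$.*

*Proof.* Note that $f$ is entire. Suppose every $\mathcal B_p^d$ has a feature $Z$ bounded by $M$, and replace $Z$ by the entire function of Lemma 3. Fix $r\in(0,1)$ and $\mathbf x=\sqrt r\,\mathbf e_1$. Let $\mathbf v$ be the unit vector along $\nabla Z(\mathbf x)$, or $\mathbf e_1$ if the gradient vanishes. Define
$$h_d(s)=Z(\mathbf x+s\mathbf v/\sqrt d).$$
Since $\|\mathbf v\|_p\le d^{1/p-1/2}$, we have $|h_d(s)|\le M$ for real $s$ with $|s|<(1-\sqrt r)d^{1-1/p}$.

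*Moments.* The operator $\sum_i\partial_{x_i}\partial_{y_i}$ sends $\langle\mathbf x,\mathbf y\rangle^n$ to $n(n+d-1)\langle\mathbf x,\mathbf y\rangle^{n-1}$. Applying it $j$ times to the kernel gives
$$\mathbb E\,h_d^{(j)}(0)^2\le d^{-j}\,\mathbb E\|\nabla^jZ(\mathbf x)\|^2=\frac{j!^2}{d^j}\sum_{n\ge j}a_n\binom nj\binom{d+n-1}{j}r^{n-j},\tag{1}$$
with equality for $j=0,1$. By dominated convergence, the right side tends to $f^{(j)}(r)$ as $d\to\infty$. Moreover, for every $R$,
$$\sum_jR^{2j}\,\mathbb E\Big(\frac{h_d^{(j)}(0)}{j!}\Big)^2\le\sum_na_n2^n\Big(1+\frac{R^2}d\Big)^{d+n}\le e^{R^2}f(2+2R^2).\tag{2}$$

*The limit.* By (2), the maximum of $|h_d|$ on any fixed disc is bounded in $L^2$. So the laws of the $h_d$ are tight for locally uniform convergence. Let $h$ be a subsequential limit in law. It is entire, real on $\mathbb R$ and bounded by $M$ there. Fatou's lemma gives $\mathbb E\,h^{(j)}(0)^2\le f^{(j)}(r)$.

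Equality holds for $j=0$ because $h_d(0)$ is bounded. It also holds for $j=1$. To see this, let $H_d=\max_{[-1,1]}|h_d''|$. For large $d$, Taylor's formula gives $|h_d'(0)|\le M/s+sH_d/2$ for $0<s\le1$, so $h_d'(0)^2\le4M(M+H_d)$. This is bounded in $L^2$ by (2), and hence $h_d'(0)^2$ is uniformly integrable.

*Growth of the limit.* Put $S(\rho)=\sum_jh^{(j)}(0)^2\rho^j/j!$. Then $\mathbb E\,S(\rho)\le f(r+\rho)$, and Cauchy–Schwarz gives $|h(z)|^2\le S(\rho)e^{|z|^2/\rho}$.

Fix $\sigma>\tau(f)$ and choose $\rho_i\to\infty$ with $f(r+\rho_i)\le e^{\sigma\rho_i}$. By Fatou's lemma, $\liminf e^{-\sigma\rho_i}S(\rho_i)<\infty$ almost surely. Along a random subsequence of the circles $|z|=\sqrt\sigma\rho_i$ we therefore have $|h(z)|=O(e^{\sqrt\sigma|z|})$.

Fact 4 now gives $h'(0)^2+\sigma h(0)^2\le\sigma M^2$. Taking expectations, $f'(r)+\sigma f(r)\le\sigma M^2$. Let $r\uparrow1$ and $\sigma\downarrow\tau(f)$. □

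**Corollary 6.** *For $\tau>0$ and $1<p\le2$, we have $\sup_dC(e^{\tau t},\mathcal B_p^d)=2e^\tau$. If the Gaussian kernel $e^{-\tau\|\mathbf x-\mathbf y\|^2/2}$ has real unbiased features bounded by $M$ on the unit sphere in every dimension, then $M\ge\sqrt2$.*

*Proof.* Theorem 5 gives the lower bound $2e^\tau$. It is attained by $Z(\mathbf x)=\sqrt2\,e^{\tau\|\mathbf x\|^2/2}\cos(\sqrt\tau\langle\mathbf G,\mathbf x\rangle+\pi/4)$. On the sphere the Gaussian kernel equals $e^{-\tau}e^{\tau\langle\mathbf x,\mathbf y\rangle}$, so Lemma 2.4 gives the second claim. □

### 3.2 Examples

No non-constant polynomial kernel has features with a dimension-free bound. The exponential kernel has them, and so does Vovk's infinite polynomial kernel $1/(1-\rho t)$ for $0<\rho<1$. Both are mixtures of exponentials, so cosine features already cover them.

Theorem 1 also covers kernels that are not such mixtures. These include $te^t$, the kernel $e^t-1-t$ left over by the H0/1 heuristic of Kar and Karnick, and $(1+t)^{10}+\epsilon e^t$ for every $\epsilon>0$. Thus an arbitrarily small exponential term repairs any polynomial kernel. On the other hand, $t+\cosh t$ fails because of its odd part.

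Without regularity, statement 4 is not necessary. If $Q$ is a Gaussian cubic form with covariance $\langle\mathbf x,\mathbf y\rangle^3$, then $\sqrt2\,e^{\|\mathbf x\|^6/2}\cos(Q(\mathbf x)+\pi/4)$ is a bounded feature for $\exp(t^3)$.

Nor is statement 3 sufficient without regularity. Take $f=\sum_i2^{-n_i}t^{n_i}$ with even $n_i$, so that $\tau(f)=\infty$. By Theorem 5, the $i$-th partial sum $F_i$ has $C_{d_i}(F_i)\ge i^2$ for some $d_i$. Choose the later exponents so large that
$$\sum_{l>i}\Big(2^{-n_l}\binom{d_i+n_l-1}{n_l}\Big)^{1/2}\le1.$$
Lemmas 3 and 2.1 then give $\sqrt{C_{d_i}(f)}\ge i-1$.

## 4 Bounded Random Feature Maps

Random Maclaurin features estimate each monomial $t^k$ separately, and Theorem 5 shows that this cannot be done with a dimension-free bound. We estimate $t^k$ together with a small excess in higher degrees, and subtract the excess from the later coefficients of $f$. For this to work, the excess in degree $n$ must be below $a_n$, which may be as small as $\delta^n/n!$. At the same time, the size of the estimator may grow only polynomially in $k$.

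For $g:\mathbb R^m\to\mathbb R$ with $\mathbb E\,g(\mathbf G)^2<\infty$, let $g^{[n]}$ be its Hermite component of degree $n$, and let $w_n(g)=\mathbb E\,g^{[n]}(\mathbf G)^2$. With $\mathbf A$ a standard Gaussian $m\times d$ matrix, define
$$Z_g(\mathbf x)=\mathbb E_{\mathbf G}\,g\big(\mathbf A\mathbf x+\sqrt{1-\|\mathbf x\|^2}\,\mathbf G\big),\qquad\mathbf x\in\mathcal B_2^d.$$
With independent copies of $\mathbf G$, the arguments of $g$ at $\mathbf x$ and $\mathbf y$ are standard Gaussian vectors with correlation $\langle\mathbf x,\mathbf y\rangle$. Mehler's formula gives
$$\mathbb E[Z_g(\mathbf x)Z_g(\mathbf y)]=\sum_nw_n(g)\langle\mathbf x,\mathbf y\rangle^n,\qquad|Z_g|\le\|g\|_\infty.\tag{3}$$

Our $g$ will be a harmonic polynomial in many variables, multiplied by a radial cutoff of small type. The polynomial comes from the standard Salem–Zygmund argument (see Kahane, 1985).

**Lemma 7.** *For $m\ge2$ and $k\ge1$ there is a spherical harmonic $Y$ of degree $k$ on $S^{m-1}$ with mean square $1$ and $\|Y\|_\infty^2\le cm\log(8k)$. Also, $C_m(t^k)\le cm\log(8k)$.*

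*Proof.* The sphere has a net of geodesic radius $1/(2k)$ with at most $(8k)^m$ points. By Bernstein's inequality on great circles, the maximum modulus of a polynomial of degree $k$ on the sphere is at most twice its maximum modulus on the net. Suppose $Q$ is a random polynomial of degree $k$ with $\mathbb P[|Q(\mathbf u)|>t]\le2e^{-t^2/2}$ for all unit $\mathbf u$. A union bound then gives $\mathbb E\|Q\|_\infty^2\le cm\log(8k)$.

For the first claim, let $Q$ be uniform on the unit sphere of the space of harmonics of degree $k$. For the second, let $Q$ be the Gaussian form with covariance $\langle\mathbf x,\mathbf y\rangle^k$, and use Lemma 2.1. □

**Lemma 8.** *Let $P$ be a homogeneous harmonic polynomial of degree $k$ on $\mathbb R^m$ with $\mathbb E\,P(\mathbf G)^2=1$, and let $\nu=m/2+k$. Let $\varphi$ be even, entire and real on $\mathbb R$, with $|\varphi(z)|\le e^{b|\operatorname{Im}z|}$. Put $g(\mathbf u)=P(\mathbf u)\varphi(\|\mathbf u\|)$, and let $\chi$ be the length of a standard Gaussian vector in dimension $2\nu$. Then $w_n(g)=0$ unless $n=k+2j$ with $j\ge0$, and*
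$$w_k(g)=(\mathbb E\,\varphi(\chi))^2,\qquad\sum_{n>k}w_n(g)=\operatorname{Var}\varphi(\chi),\qquad w_{k+2j}(g)\le\Big(\frac{14\,b^4(\nu+j)}{j^3}\Big)^j\quad(j\ge1).$$

*Proof.* Under the Gaussian measure weighted by $P^2$, the variable $s=\|\mathbf u\|^2/2$ has the Gamma$(\nu)$ law, which is the law of $\chi^2/2$. If $L_j^{(\nu-1)}$ is the Laguerre polynomial, then $P(\mathbf u)L_j^{(\nu-1)}(s)$ has pure Hermite degree $k+2j$ (Dunkl and Xu, 2014, Chapter 5). So $w_{k+2j}(g)$ is the square of the $j$-th orthonormal Laguerre coefficient of the entire function $\psi(s)=\varphi(\sqrt{2s})$. This proves everything except the last bound.

For $s\ge0$ and $|\zeta|\le\rho$ we have
$$\big(\operatorname{Im}\sqrt{2(s+\zeta)}\big)^2=|s+\zeta|-\operatorname{Re}(s+\zeta)\le2\rho.$$
Cauchy's estimate with $\rho=2j^2/b^2$ therefore gives $|\psi^{(j)}(s)|\le j!\,(e^2b^2/2j^2)^j$. Rodrigues' formula and $j$ integrations by parts give
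$$w_{k+2j}(g)=\frac{(\nu)_j}{j!}\Big(\mathbb E_{s\sim\mathrm{Gamma}(\nu+j)}\,\psi^{(j)}(s)\Big)^2\le(\nu)_j\,j!\,\Big(\frac{e^4b^4}{4j^4}\Big)^j.$$
Finally, $(\nu)_j\,j!\le((\nu+j)j)^j$ and $e^4/4<14$. □

We now construct the cutoff.

**Lemma 9.** *Let $L\ge2$ be an integer, $0<b\le1$, $\Delta=2eL/b$ and $R\ge\Delta$. There is an even entire function $\varphi$ with $|\varphi(z)|\le e^{b|\operatorname{Im}z|}$ and $0\le\varphi\le1$ on $\mathbb R$, such that*
$$1-\varphi(r)\le e^{-L}\quad(|r|\le R-\Delta),\qquad|r|^k\varphi(r)\le(R+\Delta)^k\quad(r\in\mathbb R,\ 0\le k\le L).$$

*Proof.* Let $U$ have density proportional to $(\sin u/u)^{2L}$. This function is at least $2/3$ for $|u|\le L^{-1/2}$, and it is at most $|u|^{-2L}$. Hence, for $t\ge1$,
$$\mathbb P[|U|>t]\le\frac{3\sqrt L}{2(2L-1)}\,t^{1-2L}\le t^{-L}.$$
The density of $X=2LU/b$ has type $b$, and $\mathbb P[|X|>t\Delta]\le(et)^{-L}$ for $t\ge1$.

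Set $\varphi(r)=\mathbb P[|r-X|\le R]$. This is the convolution of that density with the indicator of $[-R,R]$, so it has type at most $b$, and Fact 4 bounds it on $\mathbb C$. If $|r|\le R-\Delta$, then $1-\varphi(r)\le\mathbb P[|X|>\Delta]\le e^{-L}$. If $|r|=R+t\Delta$ with $t\ge1$, then $|r|^k\varphi(r)\le(R+\Delta)^kt^k(et)^{-L}\le(R+\Delta)^k$. For $|r|\le R+\Delta$ the last claim is trivial. □

Together these give an approximate estimator for $t^k$.

**Lemma 10.** *Let $k\ge1$ and $L\ge\max\{k,2\}$ be integers, and let $0<b\le1$. There are $m\le30(kL/b)^2$ and $g:\mathbb R^m\to\mathbb R$ such that:*

1. *$\|g\|_\infty^2\le c\,(kL/b)^2\log(8k)$.*
2. *$w_k(g)=1$, and $w_n(g)=0$ unless $n=k+2j$ with $j\ge0$.*
3. *For $j\ge1$,*
$$w_{k+2j}(g)\le\min\Big\{4e^{-L},\ 2\Big(\frac{224\,k^2L^2b^2}{j^3}+\frac{14\,b^4}{j^2}\Big)^j\Big\}.$$
4. *$g$ is entire on $\mathbb C^m$, with $|g(\mathbf z)|=O\big((1+\|\mathbf z\|)^ke^{b\|\mathbf z\|}\big)$.*

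*Proof.* Let $\Delta=2eL/b$, $m=\lceil k^2\Delta^2\rceil$ and $\nu=m/2+k$. Then $m\le30(kL/b)^2$ and $\nu\le16(kL/b)^2$. Take $Y$ from Lemma 7, and $\varphi$ from Lemma 9 with $R=\sqrt{2\nu}+2\Delta$. Put
$$P(\mathbf u)=\frac{\|\mathbf u\|^k\,Y(\mathbf u/\|\mathbf u\|)}{(\mathbb E\|\mathbf G\|^{2k})^{1/2}},\qquad\tilde g(\mathbf u)=P(\mathbf u)\varphi(\|\mathbf u\|).$$
We have $\mathbb E\|\mathbf G\|^{2k}\ge m^k$ and $R+\Delta\le\sqrt m+4\Delta\le\sqrt m\,(1+4/k)$. Hence $\|\tilde g\|_\infty\le e^4\|Y\|_\infty$. This is the reason for using so many variables: the cutoff acts within a factor $1+O(1/k)$ of the typical radius, before $P$ has had room to grow.

Gaussian concentration gives $\mathbb P[\chi>\sqrt{2\nu}+\Delta]\le e^{-\Delta^2/2}\le e^{-L}$. So $\mathbb E[1-\varphi(\chi)]\le2e^{-L}$. By Lemma 8,
$$w_k(\tilde g)\ge(1-2e^{-2})^2>\tfrac12,\qquad\sum_{n>k}w_n(\tilde g)\le\mathbb E(1-\varphi(\chi))^2\le2e^{-L}.$$
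Take $g=\tilde g/\sqrt{w_k(\tilde g)}$. The second bound in item 3 follows from Lemma 8 and the bound on $\nu$. Item 4 holds because $|\sum_iz_i^2|^{1/2}\le\|\mathbf z\|$. □

Finitely many coefficients of $f$ may vanish, and in those degrees no excess is allowed. The next lemma handles this.

**Lemma 11.** *Let $1\le k<n_0$ and $0<\delta\le1$. There is a bounded continuous $g:\mathbb R\to\mathbb R$, of the same parity as $k$, with $w_k(g)=1$, with $w_n(g)=0$ for all other $n<n_0$, and with $w_n(g)\le(\delta/n)^n$ for $n\ge n_0$.*

*Proof.* Take $\varphi$ from Lemma 9 with $b^2=\delta/2e$ and $R=2\Delta$. We let $L\to\infty$, and implied constants may depend on $n_0$ and $\delta$. The Gaussian $L^4$ norm of $1-\varphi$ is $O(e^{-L})$.

Let $V$ be the space of polynomials of degree below $n_0$ with the parity of $k$. On $V$, the map $q\mapsto\operatorname{Proj}_V(q\varphi)$ is within $O(e^{-L})$ of the identity. So if $H_k$ is the orthonormal Hermite polynomial, there is $q=H_k+O(e^{-L})$ in $V$ with $\operatorname{Proj}_V(q\varphi)=H_k$.

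The function $g=q\varphi$ has the required weights below $n_0$, and $w_n(g)=O(e^{-2L})$ uniformly in $n\ne k$. For large $L$ this settles $n_0\le n\le\sqrt L$. Next, $g$ has type at most $b$, and $\|g\|_\infty=O(L^{n_0})$ by Lemma 9. Repeated use of Fact 4 gives
$$w_n(g)=\frac{(\mathbb E\,g^{(n)}(G))^2}{n!}\le\|g\|_\infty^2\frac{b^{2n}}{n!}\le O(L^{2n_0})\,2^{-n}(\delta/n)^n.$$
For large $L$ this settles $n>\sqrt L$. □

### 4.1 Removing the Bias

**Lemma 12.** *Suppose that for each $k\ge1$ with $a_k>0$ we are given $f_k(t)=t^k+\sum_{n>k}w_{k,n}t^n$, where $0\le w_{k,n}\le a_n/f(1)$. Then $f=a_0+\sum_{k\ge1}\beta_kf_k$ with $0\le\beta_k\le a_k$. Consequently,*
$$C_d(f)\le a_0+\sum_{k\ge1}a_kC_d(f_k).$$

*Proof.* Define $\beta_n=a_n-\sum_{1\le k<n}\beta_kw_{k,n}$ recursively. If $0\le\beta_k\le a_k$ for all $k<n$, then the subtracted sum lies in $[0,a_n]$, so $0\le\beta_n\le a_n$. The coefficients of the two sides agree by construction. Now apply Lemma 2.2. □

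When each $f_k$ comes from a bounded function $g_k$ through (3), the resulting procedure is as follows.

---
**Algorithm 1** Bounded Random Feature Maps

**Require:** $f$, and functions $g_k:\mathbb R^{m_k}\to\mathbb R$ whose weights $w_{k,n}=w_n(g_k)$ satisfy Lemma 12.
**Ensure:** A map $\mathbf Z:\mathcal B_2^d\to\mathbb R^D$ with $\mathbb E\langle\mathbf Z(\mathbf x),\mathbf Z(\mathbf y)\rangle=f(\langle\mathbf x,\mathbf y\rangle)$.

1. Compute the $\beta_k$ of Lemma 12. Set $\beta_0=a_0$, $g_0=1$ and $C=\sum_{k\ge0}\beta_k\|g_k\|_\infty^2$.
2. For $i=1,\dots,D$, draw $k$ with probability $\beta_k\|g_k\|_\infty^2/C$, draw a Gaussian $m_k\times d$ matrix, and set $Z_i=\sqrt C\,Z_{g_k}/\|g_k\|_\infty$.
3. Return $\mathbf Z=D^{-1/2}(Z_1,\dots,Z_D)$.

---

It remains to choose the parameters. The theorem below makes no monotonicity assumption.

**Theorem 13.** *Suppose $\sum n^9a_n<\infty$, and each of the even and odd parts of $f$ is constant or has $\liminf n\,a_n^{1/n}>0$ along its parity. Then the $g_k$ in Algorithm 1 can be chosen independently of $d$ and with $C<\infty$. Hence $C_\infty(f)\le C$, and for all $d$ and all $\mathbf x,\mathbf y\in\mathcal B_2^d$,*
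$$\mathbb P\big[\,|\langle\mathbf Z(\mathbf x),\mathbf Z(\mathbf y)\rangle-f(\langle\mathbf x,\mathbf y\rangle)|>\epsilon\,\big]\le2\exp\big(-D\epsilon^2/2C^2\big).$$

*Proof.* Each $g_k$ will have weights only in degrees of the parity of $k$, so we may ignore a parity whose part is constant. Choose $\delta\le1$ and $n_0$ such that $(\delta/n)^n\le a_n/f(1)$ for all remaining $n\ge n_0$.

For large $k$, take $g_k$ from Lemma 10 with
$$L=\lceil k\log^4k\rceil,\qquad b=\frac{\eta}{16kL},\qquad\eta=\frac{\delta}{4e^4}.$$
Then $\|g_k\|_\infty^2=O(k^8\log^{17}k)=O(k^9)$. We claim that $w_n(g_k)\le(\delta/n)^n$ for all $n>k$, once $k$ is large.

If $n\le k\log^2k$, the claim follows from $w_n(g_k)\le4e^{-L}$. If $n=k+2j>k\log^2k$, then $j\ge n/4$, and the other bound in Lemma 10.3 gives
$$w_n(g_k)\le2\Big(\frac\eta j\Big)^{2j}\le2\Big(\frac{\delta}{e^4n}\Big)^{n-k}\le2e^{-2n}\Big(\frac n\delta\Big)^k\Big(\frac\delta n\Big)^n.$$
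For large $k$ we have $k\log(n/\delta)\le n$ throughout this range, which proves the claim.

Enlarge $n_0$ so that the claim holds for all $k\ge n_0$, and take $g_k$ from Lemma 11 for $k<n_0$. Lemma 12 applies, and $C\le a_0+\sum_ka_k\|g_k\|_\infty^2<\infty$. The tail bound is Hoeffding's inequality. □

## 5 Generalizing to Kernels Below the Threshold

Now suppose that $a_n>0$ for all $n\ge1$ and that
$$\log(1/a_n)=(\alpha+o(1))\,n\log n\quad\text{for some }\alpha>1.\tag{4}$$
Then $\tau(f)=0$, so $C_d(f)\to\infty$, while Lemmas 7 and 2.2 give $C_d(f)=O(d)$. We shall show that the true exponent is
$$\theta(\alpha)=\max\Big\{\frac{\alpha-1}{\alpha+1},\ \frac{2\alpha-3}{2\alpha-1}\Big\}.$$
The two expressions come from the two terms inside the bracket in Lemma 10.3.

For the upper bound, we use the fact that in a fixed dimension the very high degrees of a feature can be deleted at little cost.

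**Lemma 14.** *For $g$ as in Lemma 10 and $n\ge1$, we have on $\mathcal B_2^d$*
$$\big(\mathbb E\|Z_{g^{[n]}}\|_\infty^2\big)^{1/2}\le\|g\|_\infty\Big(\frac{c\,b\sqrt{d+m+n}}{n}\Big)^n.$$

*Proof.* By Lemma 10.4 and Cauchy's estimates, every partial derivative of $g$ has type at most $b$ along every real line. Repeated use of Fact 4 gives $\|\partial_{\mathbf v_1}\cdots\partial_{\mathbf v_n}g\|_\infty\le\|g\|_\infty b^n\prod_i\|\mathbf v_i\|$. So the polynomial $Q(\mathbf v)=\frac1{n!}\mathbb E\,\partial_{\mathbf v}^ng(\mathbf G)$ satisfies
$$|Q(\mathbf v+i\mathbf v')|\le\|g\|_\infty\,b^n(\|\mathbf v\|+\|\mathbf v'\|)^n/n!\qquad(\mathbf v,\mathbf v'\in\mathbb R^m).$$

The coefficient of the Hermite polynomial $\mathrm{He}_\lambda(\mathbf u)=\mathbb E(\mathbf u+i\mathbf G)^\lambda$ in $g$ is $\mathbb E\,\partial^\lambda g(\mathbf G)/\lambda!$. Hence $g^{[n]}(\mathbf u)=\mathbb E\,Q(\mathbf u+i\mathbf G)$. Adding the variances $1-\|\mathbf x\|^2$ and $-1$, we get
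$$Z_{g^{[n]}}(\mathbf x)=\mathbb E_{\mathbf G}\,Q(\mathbf A\mathbf x+i\|\mathbf x\|\mathbf G).$$
The lemma follows from $n!\ge(n/e)^n$ and the standard bound $c\sqrt{d+m+n}$ on the $L^{2n}$ norm of $\|\mathbf A\|_{\mathrm{op}}+\|\mathbf G\|$. □

**Lemma 15.** *Under (4), $C_d(f)\le d^{\theta(\alpha)+o(1)}$.*

*Proof.* Fix $\gamma>\gamma'>\alpha$. There is $\kappa>0$ with $a_n/f(1)\ge\kappa n^{-\gamma'n}$ for all $n\ge1$. Let $\mu=\max\{\frac{\gamma-1}2,\gamma-\frac32\}$, so that $\frac{\mu}{1+\mu}=\theta(\gamma)$. For large $d$, set
$$J=\lceil\log d\rceil,\qquad L=J^3,\qquad N=\lceil d^{1/(2+2\mu)}\rceil,\qquad b=\frac{N^{-\mu}}{22J^4}.$$
For $k\le J$, take $g_k$ from Lemma 10 and let $f_k(t)=\sum_{n\le N}w_n(g_k)t^n$. For $k>J$, let $f_k(t)=t^k$.

We check the hypothesis of Lemma 12 for $k\le J$. If $k<n\le J^2$, then $w_n(g_k)\le4e^{-J^3}\le\kappa n^{-\gamma'n}$. If $J^2<n=k+2j\le N$, then $kL\le J^4$ and $j\le N$ give
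$$w_n(g_k)\le2\Big(\frac{N^{-2\mu}}{2j^3}+\frac{N^{-4\mu}}{2j^2}\Big)^j\le2j^{-2\gamma j}.$$
Since $2j\ge(1-1/J)n$, this is also at most $\kappa n^{-\gamma'n}$ for large $d$.

For $k\le J$, a feature for $f_k$ is
$$\sum_{n\le N}Z_{g_k^{[n]}}=Z_{g_k}-\sum_{n>N}Z_{g_k^{[n]}}.$$
We have $b\sqrt d\le N/J^4$ and $b\sqrt m\le6J^4$. So for large $d$ the bracket in Lemma 14 is at most $1/2$ for all $n>N$. By Lemmas 2.1 and 10.1,
$$C_d(f_k)\le4\|g_k\|_\infty^2\le cJ^{17}N^{2\mu}=d^{\theta(\gamma)+o(1)}.$$
By Lemma 7, the degrees $k>J$ contribute at most $cd\sum_{k>J}a_k\log(8k)$. This tends to $0$, because $a_k\le k^{-k}$ for large $k$. Apply Lemma 12 and let $\gamma\downarrow\alpha$. □

For the matching lower bound we average over the rotations that preserve a carefully chosen subspace. Below, $F_\ell$ is the component of $F$ in the spherical harmonics of degree $\ell$, and $\|\cdot\|_{L^2}$ refers to the uniform probability measure.

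**Lemma 16.** *Let $\gamma>1$, $B\ge1$ and $d\ge4$. Let $F$ be a bounded measurable function on $S^{d-1}$ with $\|F_2\|_{L^2}=1$ and $\|F_\ell\|_{L^2}^2\le B\ell^{-\gamma\ell}$ for all $\ell\ge1$. Then $\|F\|_\infty^2\ge c\,d^{\theta(\gamma)}/\log d$. Here and in the proof, $c$ may depend on $\gamma$ and $B$.*

*Proof.* *Choosing the subspace.* Write $F_2(\mathbf x)=\mathbf x^\top\mathbf H\mathbf x$ with $\mathbf H$ symmetric and traceless, so that $\|\mathbf H\|_F^2=d(d+2)/2$. After replacing $F$ by $-F$ if necessary, the positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ carry at least half of $\|\mathbf H\|_F^2$. Those of index at most $d/2$ then carry at least a sixth. So there is $m\le d/2$ with
$$m\lambda_m^2\ge\frac{\|\mathbf H\|_F^2}{6(1+\log d)}.$$
Let $\Pi$ project onto the top $m$ eigenvectors. For uniform $\mathbf x$, the variable $s=\|\Pi\mathbf x\|^2$ has the Beta$(\frac m2,\frac{d-m}2)$ law, with mean $m/d$. Put $q(s)=\mathbb E[F\mid s]$. Since $s-m/d$ is a harmonic of degree $2$,
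$$\mathbb E\big[(s-\tfrac md)\,q(s)\big]=\frac{2\operatorname{tr}(\mathbf H\Pi)}{d(d+2)}\ge\frac{c\sqrt m}{d\sqrt{\log d}}.\tag{5}$$

*Passing to a polynomial.* Let $p_j$ be the orthonormal polynomials of the law of $s$. The conditional expectation, given $s$, of a polynomial in $\mathbf x$ of degree below $2j$ is a polynomial in $s$ of degree below $j$. So $p_j(\|\Pi\mathbf x\|^2)$ is a spherical harmonic of degree $2j$. Hence $q=\sum_j\hat q_jp_j$ with $\hat q_j^2\le\|F_{2j}\|_{L^2}^2\le Bj^{-2\gamma j}$ for $j\ge1$.

The $p_j$ are Jacobi polynomials. As $m\le d/2$, their maximum modulus on $[0,1]$ is attained at $1$ (Szegő, 1975, Theorem 7.32.1), where
$$p_j(1)^2=\frac{(\frac{d-m}2)_j\,(\frac d2)_{j-1}\,(\frac d2+2j-1)}{j!\,(\frac m2)_j}\le\Big(\frac{2e^2(d+2j)^2}{j\max\{m,j\}}\Big)^j.$$
Here we used $j!\ge(j/e)^j$ and $(\frac m2)_j\ge(\max\{m,j\}/2e)^j$. Let
$$N=\Big\lceil c_0\min\big\{d^{1/(\gamma+1)},\ (d^2/m)^{1/(2\gamma+1)}\big\}\Big\rceil,$$
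where $c_0$ is a large absolute constant. For $j>N$, the quantity $j^{2\gamma+1}\max\{m,j\}$ exceeds both $c_0^2d^2$ and $c_0^2j^2$. Therefore $\hat q_j^2\|p_j\|_\infty^2\le B4^{-j}$. Since $\|F\|_\infty\ge1$, the polynomial $q_N=\sum_{j\le N}\hat q_jp_j$ is bounded on $[0,1]$ by $M=(1+\sqrt B)\|F\|_\infty$.

*Two derivative bounds.* Replacing $q$ by $q_N$ does not change the left side of (5). Integration by parts then turns it into $\frac2d\,\mathbb E[s(1-s)q_N'(s)]$. The inequalities of Bernstein and Markov on $[0,1]$ state that
$$\sqrt{s(1-s)}\,|q_N'(s)|\le NM,\qquad|q_N'(s)|\le2N^2M.$$
Using $\mathbb E\sqrt s\le\sqrt{m/d}$ and $\mathbb E\,s=m/d$, we find that the left side of (5) is at most $\frac{2M}d\min\{N\sqrt{m/d},\,2N^2m/d\}$. Thus
$$M^2\log d\ge c\max\Big\{\frac d{N^2},\ \frac{d^2}{mN^4}\Big\}\ge c\max\Big\{\frac d{N^2},\ N^{2\gamma-3}\Big\},$$
where the last step uses $d^2/m\ge cN^{2\gamma+1}$.

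Since $N\le2c_0d^{1/(\gamma+1)}$, the first entry is at least $c\,d^{(\gamma-1)/(\gamma+1)}$. This is the claim for $\gamma\le2$. For $\gamma>2$, use the first entry if $N\le d^{1/(2\gamma-1)}$ and the second otherwise. In both cases the maximum is at least $d^{(2\gamma-3)/(2\gamma-1)}$. □

Combining the two bounds gives our last theorem.

**Theorem 17.** *Suppose $a_n>0$ for all $n\ge1$ and (4) holds. Then both $C(f,S^{d-1})$ and $C(f,\mathcal B_2^d)$ equal $d^{\theta(\alpha)+o(1)}$, where*
$$\theta(\alpha)=\begin{cases}\dfrac{\alpha-1}{\alpha+1},&1<\alpha\le2,\\[2ex]\dfrac{2\alpha-3}{2\alpha-1},&\alpha\ge2.\end{cases}$$
*If instead $f$ is a non-constant polynomial, both quantities are $\Theta(d)$.*

*Proof.* The upper bounds follow from Lemma 15 and, for polynomials, from Lemmas 7 and 2.2. It suffices to prove the lower bounds on the sphere. Let $Z$ be a feature there with $|Z|\le M$, and let $Y_\ell$ be its spherical harmonic components.

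Expand $t^n=\sum_{\ell\le n}\pi_{n,\ell}\,\Gamma_\ell(t)$ in the Gegenbauer polynomials of $S^{d-1}$, normalized by $\Gamma_\ell(1)=1$. The $\pi_{n,\ell}$ are non-negative, they sum to $1$ over $\ell$, and $\pi_{2,2}=1-1/d$. The addition formula gives $\mathbb E\|Y_\ell\|_{L^2}^2=\sum_na_n\pi_{n,\ell}$. Hence
$$\mathbb E\|Y_2\|_{L^2}^2\ge a_2/2,\qquad\mathbb E\|Y_\ell\|_{L^2}^2\le\sum_{n\ge\ell}a_n.$$

Assume (4) and fix $1<\gamma<\alpha$. The sum $S=\sum_{\ell\ge1}\ell^{\gamma\ell}\|Y_\ell\|_{L^2}^2$ has expectation bounded independently of $d$. Choose $B\ge1$, independent of $d$, with $\mathbb E\,S\le Ba_2/4$. Then some realization of $Z$ satisfies $\|Y_2\|_{L^2}^2\ge a_2/4+S/B$. For this realization, $F=Z/\|Y_2\|_{L^2}$ meets the hypotheses of Lemma 16, and $\|F\|_\infty^2\le4M^2/a_2$. So $M^2\ge d^{\theta(\gamma)-o(1)}$. Let $\gamma\uparrow\alpha$.

Finally, let $f$ be a polynomial of degree $k$. Then $Y_\ell=0$ almost surely for $\ell>k$, so $Z$ agrees almost everywhere with a polynomial of degree at most $k$. Bernstein's inequality bounds its spherical gradient by $kM$. The Poincaré inequality gives $(d-1)\sum_{\ell\ge1}\|Y_\ell\|_{L^2}^2\le k^2M^2$. The expectation of this sum is $f(1)-\mathbb Ef(\langle\mathbf x,\mathbf y\rangle)$ for independent uniform $\mathbf x,\mathbf y$, which tends to $f(1)-f(0)>0$. □

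For example, the Bessel kernel $\sum_n\langle\mathbf x,\mathbf y\rangle^n/(n!)^2$ lies exactly where the two regimes meet, and its optimal bound is $d^{1/3+o(1)}$.

## References

T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

N. Alon, K. Makarychev, Y. Makarychev and A. Naor. Quadratic forms on graphs. *Invent. Math.* 163, 2006.

R. P. Boas. *Entire Functions*. Academic Press, 1954.

A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NIPS*, 2016.

A. Daniely, R. Frostig, V. Gupta and Y. Singer. Random features for compositional kernels. arXiv:1703.07872, 2017.

I. Dinur, E. Friedgut, G. Kindler and R. O'Donnell. On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* 160, 2007.

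R. J. Duffin and A. C. Schaeffer. Some inequalities concerning functions of exponential type. *Bull. Amer. Math. Soc.* 43, 1937.

C. F. Dunkl and Y. Xu. *Orthogonal Polynomials of Several Variables*, 2nd ed. Cambridge University Press, 2014.

X. Emery and C. Lantuéjoul. On the compatibility between the spatial moments and the codomain of a real random field. arXiv:2602.03740, 2026.

M. Heins. On the Phragmén–Lindelöf principle. *Trans. Amer. Math. Soc.* 60, 1946.

J.-P. Kahane. *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.

P. Kar and H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.

B. S. Kashin and S. J. Szarek. On the Gram matrices of systems of uniformly bounded functions. *Proc. Steklov Inst. Math.* 243, 2003.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31, 1979.

A. Naor and O. Regev. Krivine schemes are optimal. *Proc. Amer. Math. Soc.* 142, 2014.

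R. O'Donnell and Y. Zhao. Polynomial bounds for decoupling, with applications. *CCC*, 2016.

J. Pennington, F. X. Yu and S. Kumar. Spherical random features for polynomial kernels. *NIPS*, 2015.

N. Pham and R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. *KDD*, 2013.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

A. Rahimi and B. Recht. Weighted sums of random kitchen sinks. *NIPS*, 2008.

A. Rudi and L. Rosasco. Generalization properties of learning with random features. *NIPS*, 2017.

I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.* 9, 1942.

G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

J. Wacker, M. Kanagawa and M. Filippone. Improved random features for dot product kernels. arXiv:2201.08712, 2022.
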